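# A Short Convergence Proof for the Consensus-Based Primal-Dual Perturbation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many network optimization problems couple the agents through both the cost function and the constraints. For convex problems of this kind, Chang, Nedić and Scaglione introduced a consensus-based primal-dual perturbation (PDP) algorithm and proved that it converges to an optimal primal-dual pair over time-varying graphs. This paper gives a short, self-contained proof of their theorem. The proof rests on one inequality: up to a summable error, each iteration reduces the squared distance to any optimal pair by a constant times the step size times the square of the duality gap. The same argument covers gradient and proximal perturbation points, over the whole stated parameter range, and does not need monotone step sizes.

**Index terms:** Distributed optimization, coupled constraints, average consensus, primal-dual perturbation, duality gap.

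## I. Introduction

In demand response, distributed regression and network resource allocation, each agent controls its own variable, while the cost and the constraints depend on network-wide sums that no agent observes. Agents can estimate these sums by averaging with their neighbors and then take primal-dual subgradient steps. Without strict convexity, however, such steps may circle a solution indefinitely. The distributed PDP algorithm of Chang, Nedić and Scaglione [1] avoids this by evaluating the subgradients at look-ahead points, called perturbation points. Its convergence is the main result of [1]: Theorem 2 there treats smooth constraints, and Theorem 3 treats non-smooth ones.

**Contributions:** We prove both theorems by a single elementary argument. The original analysis uses nine lemmas, four appendices and an electronic companion. It compares the agents' primal perturbation points with centralized ones, identifies the limit through a separate fixed-point argument for each type of perturbation, and then studies running averages to establish feasibility and complementary slackness.

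We remove all three steps by working with function values. Both types of primal perturbation point approximately minimize an upper model of the Lagrangian. This bounds the progress of an iteration from below by the square of the duality gap, and a point with zero gap is already feasible and optimal. Beyond elementary convex analysis, the only result we quote is strong duality under the Slater condition. The consensus estimate is proved in full.

**Related works:** The closest work is [1], which contains the only earlier proof of these theorems known to us. We keep its Lyapunov function, and our Lemma 2 is a condensed form of its basic iterate relation. Both descend from the centralized perturbation method of Kallio and Ruszczyński [2]. Regularized saddle-point gaps, like the one in the proof of our Lemma 3, appear in [3], [4]. Testing an upper model along a segment toward a minimizer is a device of Nesterov [5], which we use in the surrogate form given by Mairal [6]. Our contribution is to apply it to the inexact PDP perturbation points, where it replaces most of the earlier analysis.

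The other ingredients are standard: contraction of products of stochastic matrices [7], tracking of sums [8], the Slater bound on multipliers [9] with the resulting exact penalty, and quasi-Fejér convergence [10]. Later analyses of related problems concern different iterations. For example, [11] bounds the saddle-point error of running averages for an unperturbed method, and [12] uses inexact fixed-point iterations for games with affine coupling constraints.

**Synopsis:** Section II states the problem and the duality facts we need. Section III recalls the algorithm. Section IV gives the assumptions, the theorem and its proof, and Section V concludes. The consensus estimate is proved in the Appendix.

## II. Problem Formulation and Brief Review

### A. Problem Formulation

Agent $i\in\mathcal V=\{1,\dots,N\}$ chooses $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^K$. It knows a continuous mapping $f_i:\mathbb R^K\to\mathbb R^M$, a mapping $g_i:\mathbb R^K\to\mathbb R^P$ with convex components $g_{ip}$, and a common continuous function $\mathcal F:\mathbb R^M\to\mathbb R$. With $x=(x_1,\dots,x_N)$ and $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$, the problem is

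$$
\min_{x\in\mathcal X}\ \bar{\mathcal F}(x)\triangleq\mathcal F\Big(\sum_{i=1}^N f_i(x_i)\Big)
\quad\text{s.t.}\quad g(x)\triangleq\sum_{i=1}^N g_i(x_i)\preceq 0. \tag{1}
$$

As in [1], $\bar{\mathcal F}$ is convex, and there is a Slater point: some $\bar x$ in the relative interior of $\mathcal X$ has $g(\bar x)\prec0$. Norms are Euclidean, $\mathcal P_S$ is the projection onto $S$, and $v^+$ is the componentwise positive part of $v$.

### B. The Duality Gap

Let $\bar{\mathcal F}^\star$ be the optimal value of (1). The Lagrangian and the dual function are

$$
\mathcal L(x,\lambda)=\bar{\mathcal F}(x)+\lambda^Tg(x),\qquad q(\lambda)=\min_{u\in\mathcal X}\mathcal L(u,\lambda).
$$

The minimum in (1) is attained, by compactness. By Slater's strong duality theorem [13, Sec. 5.2.3], $\max_{\lambda\succeq0}q(\lambda)$ is attained and equals $\bar{\mathcal F}^\star$. We call a primal solution $x^\star$ together with a dual solution $\lambda^\star$ an *optimal pair*. Since $x^\star$ is feasible and $q(\lambda^\star)=\bar{\mathcal F}^\star$,

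$$
\mathcal L(x^\star,\mu)\le\bar{\mathcal F}^\star\le\mathcal L(u,\lambda^\star)\qquad\forall u\in\mathcal X,\ \mu\succeq0. \tag{2}
$$

Fix any $\lambda^\circ\succeq0$ and $\delta>0$, and let $\gamma>0$ be the smallest component of $-g(\bar x)$. The algorithm keeps its multipliers in

$$
\mathcal D=\{\lambda\succeq0:\|\lambda\|\le D_\lambda\},\qquad D_\lambda=\frac{\bar{\mathcal F}(\bar x)-q(\lambda^\circ)}{\gamma}+\delta .
$$

Every dual solution satisfies $q(\lambda^\circ)\le q(\lambda^\star)\le\bar{\mathcal F}(\bar x)-\gamma\|\lambda^\star\|$. Hence $\|\lambda^\star\|\le D_\lambda-\delta$, and in particular $\lambda^\star\in\mathcal D$.

On the compact set $\mathcal X\times\mathcal D$, define the *duality gap*

$$
\Gamma(x,\lambda)=\max_{\mu\in\mathcal D}\mathcal L(x,\mu)-\min_{u\in\mathcal X}\mathcal L(u,\lambda)
=\bar{\mathcal F}(x)+D_\lambda\|g(x)^+\|-q(\lambda). \tag{3}
$$

It is non-negative, and it is continuous because $\mathcal L$ is uniformly continuous on $\mathcal X\times\mathcal D$.

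**Proposition 1.** *If $(x,\lambda)\in\mathcal X\times\mathcal D$ and $\Gamma(x,\lambda)=0$, then $(x,\lambda)$ is an optimal pair.*

*Proof:* For any dual solution $\lambda^\star$, (3) and (2) give

$$
\bar{\mathcal F}(x)+D_\lambda\|g(x)^+\|=q(\lambda)\le\bar{\mathcal F}^\star\le\mathcal L(x,\lambda^\star)\le\bar{\mathcal F}(x)+(D_\lambda-\delta)\|g(x)^+\|.
$$

Thus $g(x)^+=0$, and then $\bar{\mathcal F}(x)=q(\lambda)=\bar{\mathcal F}^\star$. ∎

## III. Consensus-Based Distributed PDP Algorithm

We recall Algorithm 1 of [1]. Communication at time $k$ is described by a non-negative matrix $W(k)$ with edge set $\mathcal E(k)=\{(i,j):W_{ij}(k)>0\}$. The parameters are $\rho_1,\rho_2>0$ and step sizes $a_k>0$. We write $\nabla f_i$ for the Jacobian of $f_i$, and $\nabla g_i$ for a matrix whose rows are arbitrary subgradients of the $g_{ip}$.

Agent $i$ starts from $x_i^{(0)}\in\mathcal X_i$, $\lambda_i^{(0)}\succeq0$, $y_i^{(0)}=f_i(x_i^{(0)})$ and $z_i^{(0)}=g_i(x_i^{(0)})$. At iteration $k\ge1$ it performs four steps.

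**1) Averaging consensus:** For each of $v=y,z,\lambda$,

$$
\tilde v_i^{(k)}=\sum_{j=1}^N W_{ij}(k)\,v_j^{(k-1)}. \tag{4}
$$

The agent's estimate of its block of the cost gradient is $r_i^{(k)}=\nabla f_i^T(x_i^{(k-1)})\nabla\mathcal F(N\tilde y_i^{(k)})$.

**2) Perturbation points:** The primal point is either the *gradient* point

$$
\alpha_i^{(k)}=\mathcal P_{\mathcal X_i}\Big(x_i^{(k-1)}-\rho_1\big[r_i^{(k)}+\nabla g_i^T(x_i^{(k-1)})\tilde\lambda_i^{(k)}\big]\Big) \tag{5}
$$

or the *proximal* point

$$
\alpha_i^{(k)}=\arg\min_{u_i\in\mathcal X_i}\Big\{g_i^T(u_i)\tilde\lambda_i^{(k)}+\frac1{2\rho_1}\big\|u_i-x_i^{(k-1)}+\rho_1r_i^{(k)}\big\|^2\Big\}. \tag{6}
$$

In both cases, the dual point is $\beta_i^{(k)}=\mathcal P_{\mathcal D}(\tilde\lambda_i^{(k)}+\rho_2N\tilde z_i^{(k)})$.

**3) Primal-dual update:**

$$
x_i^{(k)}=\mathcal P_{\mathcal X_i}\Big(x_i^{(k-1)}-a_k\big[r_i^{(k)}+\nabla g_i^T(x_i^{(k-1)})\beta_i^{(k)}\big]\Big), \tag{7}
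$$

$$
\lambda_i^{(k)}=\mathcal P_{\mathcal D}\big(\tilde\lambda_i^{(k)}+a_k\,g_i(\alpha_i^{(k)})\big). \tag{8}
$$

**4) Tracking update:**

$$
y_i^{(k)}=\tilde y_i^{(k)}+f_i(x_i^{(k)})-f_i(x_i^{(k-1)}),\qquad
z_i^{(k)}=\tilde z_i^{(k)}+g_i(x_i^{(k)})-g_i(x_i^{(k-1)}). \tag{9}
$$

## IV. Convergence Analysis

### A. Assumptions

The convexity and Slater conditions of Section II remain in force. The following assumptions are those of [1], with the same numbering.

**Assumption 1.** Each $\mathcal X_i$ is compact, and each $f_i$ is continuously differentiable.

**Assumption 2.** $\mathcal F$ is differentiable, and $\nabla\mathcal F$ is bounded and Lipschitz on $\mathbb R^M$. Also, $\nabla\bar{\mathcal F}$ is $G_{\bar{\mathcal F}}$-Lipschitz on $\mathcal X$.

**Assumption 3** (for gradient points only)**.** Each $g_{ip}$ is continuously differentiable, and $\nabla g_{ip}$ is $G_g$-Lipschitz on $\mathcal X_i$.

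**Assumption 4.** Each $W(k)$ is doubly stochastic with positive diagonal, and its positive entries exceed a fixed $\eta\in(0,1)$. For some integer $Q$, the graph $(\mathcal V,\mathcal E(k+1)\cup\dots\cup\mathcal E(k+Q))$ is strongly connected for every $k\ge0$.

By Assumption 1 and the convexity of the $g_{ip}$, the quantities $f_i$, $g_i$, $\nabla f_i$ and $\nabla g_i$ are bounded on $\mathcal X_i$. In particular, $f_i$ and $g_i$ are Lipschitz there.

### B. Main Convergence Result

Let $A_k=\sum_{\ell=1}^ka_\ell$, and let $\hat x^{(k-1)}=A_k^{-1}\sum_{\ell=1}^ka_\ell x^{(\ell-1)}$.

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold, and let $\sum_ka_k=\infty$ and $\sum_ka_k^2<\infty$. Suppose that either*

*(a) the gradient points (5) are used, Assumption 3 holds, and $\rho_1\le1/(G_{\bar{\mathcal F}}+D_\lambda\sqrt P\,G_g)$; or*

*(b) the proximal points (6) are used, and $\rho_1\le1/G_{\bar{\mathcal F}}$.*

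*Then there is an optimal pair $(x^\star,\lambda^\star)$ such that $x^{(k)}\to x^\star$, $\hat x^{(k)}\to x^\star$, and $\lambda_i^{(k)}\to\lambda^\star$ for every $i$.*

Cases (a) and (b) contain Theorems 2 and 3 of [1], which also assume that $\{a_k\}$ is non-increasing.

### C. Proof of Theorem 1

We use three lemmas, all under the hypotheses of the theorem. Let $\hat\lambda^{(k)}=\frac1N\sum_i\lambda_i^{(k)}$, which lies in $\mathcal D$ for $k\ge1$. When discussing an iteration $k\ge2$, we abbreviate

$$
x=x^{(k-1)},\qquad\lambda=\hat\lambda^{(k-1)},\qquad\beta=\mathcal P_{\mathcal D}(\lambda+\rho_2\,g(x)).
$$

We also drop the superscript $(k)$ from $r_i,\tilde\lambda_i,\alpha_i,\beta_i$, and put $\alpha=(\alpha_1,\dots,\alpha_N)$. The symbol $O(c_k)$ denotes a scalar or vector of norm at most $Cc_k$, where $C$ depends neither on $k$ nor on any points chosen in $\mathcal X$ or $\mathcal D$.

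The first lemma says that the agents' estimation errors are square summable. It is proved in the Appendix.

**Lemma 1.** *There are numbers $\varepsilon_k\ge a_k$ with $\sum_k\varepsilon_k^2<\infty$ such that, for all $i$ and $k\ge2$, the four vectors*

$$
\lambda_i^{(k-1)}-\lambda,\qquad\tilde\lambda_i-\lambda,\qquad r_i-\nabla_{x_i}\bar{\mathcal F}(x),\qquad\beta_i-\beta
$$

*are $O(\varepsilon_k)$.*

The second lemma is the usual estimate for a projected subgradient step.

**Lemma 2.** *For any optimal pair, let $V_k=\|x^{(k)}-x^\star\|^2+\sum_i\|\lambda_i^{(k)}-\lambda^\star\|^2$. Then, for $k\ge2$,*

$$
V_k\le V_{k-1}-2a_k\big[\mathcal L(x,\beta)-\mathcal L(\alpha,\lambda)\big]+O(\varepsilon_k^2).
$$

*Proof:* The bracket in (7) is bounded. By Lemma 1, it equals $\xi_i+O(\varepsilon_k)$, where $\xi_i=\nabla_{x_i}\bar{\mathcal F}(x)+\nabla g_i^T(x_i)\beta$. Since $\beta\succeq0$, the vector $\xi=(\xi_1,\dots,\xi_N)$ is a subgradient of $\mathcal L(\cdot,\beta)$ at $x$. Projections are non-expansive and $a_k\le\varepsilon_k$, so

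$$
\begin{aligned}
\|x^{(k)}-x^\star\|^2&\le\|x-x^\star\|^2+2a_k\,\xi^T(x^\star-x)+O(\varepsilon_k^2)\\
&\le\|x-x^\star\|^2+2a_k\big[\mathcal L(x^\star,\beta)-\mathcal L(x,\beta)\big]+O(\varepsilon_k^2).
\end{aligned}
$$

Likewise, from (8), $\lambda^\star\in\mathcal D$ and $\tilde\lambda_i=\lambda+O(\varepsilon_k)$,

$$
\begin{aligned}
\sum_i\|\lambda_i^{(k)}-\lambda^\star\|^2&\le\sum_i\|\tilde\lambda_i-\lambda^\star\|^2+2a_k(\lambda-\lambda^\star)^Tg(\alpha)+O(\varepsilon_k^2)\\
&\le\sum_i\|\lambda_i^{(k-1)}-\lambda^\star\|^2+2a_k\big[\mathcal L(\alpha,\lambda)-\mathcal L(\alpha,\lambda^\star)\big]+O(\varepsilon_k^2).
\end{aligned}
$$

The last line uses the convexity of $\|\cdot\|^2$ and the double stochasticity of $W(k)$. Add the two estimates, and note that $\mathcal L(x^\star,\beta)\le\mathcal L(\alpha,\lambda^\star)$ by (2). ∎

The third lemma is the key step. It bounds the bracket in Lemma 2 from below by the squared duality gap. Set

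$$
R=\frac{(\operatorname{diam}\mathcal X)^2}{2\rho_1}+\frac{(\operatorname{diam}\mathcal D)^2}{2\rho_2}+\max_{\mathcal X\times\mathcal D}\Gamma>0 .
$$

**Lemma 3.** *For $k\ge2$,*

$$
\mathcal L(x,\beta)-\mathcal L(\alpha,\lambda)\ge\frac{\Gamma(x,\lambda)^2}{4R}-O(\varepsilon_k).
$$

*Proof:* Let $h_i(u_i)=g_i(x_i)+\nabla g_i(x_i)(u_i-x_i)$ in case (a), and $h_i=g_i$ in case (b). Consider the model

$$
m(u)=\bar{\mathcal F}(x)+\nabla\bar{\mathcal F}(x)^T(u-x)+\sum_i\lambda^Th_i(u_i)+\frac{\|u-x\|^2}{2\rho_1}.
$$

It satisfies

$$
\mathcal L(u,\lambda)\le m(u)\le\mathcal L(u,\lambda)+\frac{\|u-x\|^2}{2\rho_1}\qquad\forall u\in\mathcal X. \tag{10}
$$

The right inequality follows from convexity and $\lambda\succeq0$. For the left one, recall that a function with $G$-Lipschitz gradient exceeds its linearization at $x$ by at most $\frac G2\|u-x\|^2$. Apply this to $\bar{\mathcal F}$ and, in case (a), to each $g_{ip}$ in its own variable $u_i$. Since $\|\lambda\|_1\le\sqrt P D_\lambda$, the total excess is at most $\frac12(G_{\bar{\mathcal F}}+D_\lambda\sqrt P\,G_g)\|u-x\|^2$ in case (a), and at most $\frac12G_{\bar{\mathcal F}}\|u-x\|^2$ in case (b). In each case this is at most $\|u-x\|^2/(2\rho_1)$.

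Expanding the squares in (5) and (6) shows that, in both cases, $\alpha$ minimizes

$$
\bar{\mathcal F}(x)+\sum_i\big[r_i^T(u_i-x_i)+\tilde\lambda_i^Th_i(u_i)\big]+\frac{\|u-x\|^2}{2\rho_1}
$$

over $u\in\mathcal X$. By Lemma 1, this function equals $m(u)+O(\varepsilon_k)$ uniformly on $\mathcal X$. Hence $m(\alpha)\le m(u)+O(\varepsilon_k)$, and (10) gives

$$
\mathcal L(\alpha,\lambda)\le\mathcal L(u,\lambda)+\frac{\|u-x\|^2}{2\rho_1}+O(\varepsilon_k)\qquad\forall u\in\mathcal X. \tag{11}
$$

Similarly, $\beta$ maximizes $\mathcal L(x,\mu)-\|\mu-\lambda\|^2/(2\rho_2)$ over $\mu\in\mathcal D$, so

$$
\mathcal L(x,\beta)\ge\mathcal L(x,\mu)-\frac{\|\mu-\lambda\|^2}{2\rho_2}\qquad\forall\mu\in\mathcal D. \tag{12}
$$

Let $\mu'$ and $u'$ attain the maximum and the minimum in (3). For $t\in[0,1]$, take $u=x+t(u'-x)$ and $\mu=\lambda+t(\mu'-\lambda)$. Since $\mathcal L$ is convex in its first argument and affine in its second, $\mathcal L(x,\mu)-\mathcal L(u,\lambda)\ge t\,\Gamma(x,\lambda)$. Subtracting (11) from (12) therefore yields

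$$
\mathcal L(x,\beta)-\mathcal L(\alpha,\lambda)\ge t\,\Gamma(x,\lambda)-Rt^2-O(\varepsilon_k).
$$

The choice $t=\Gamma(x,\lambda)/(2R)\in[0,1]$ proves the lemma. ∎

We can now prove the theorem. Write $\Gamma_k=\Gamma(x^{(k)},\hat\lambda^{(k)})$. By Lemmas 2 and 3 and $a_k\le\varepsilon_k$, there is a constant $C$ such that, for every optimal pair,

$$
\boxed{\;V_k\le V_{k-1}-\frac{a_k}{2R}\,\Gamma_{k-1}^2+C\varepsilon_k^2\qquad(k\ge2).\;} \tag{13}
$$

Summing (13) gives $\sum_{k\ge2}a_k\Gamma_{k-1}^2<\infty$. Since $\sum_ka_k=\infty$, some subsequence satisfies $\Gamma_{k_j}\to0$. By compactness, we may assume that $(x^{(k_j)},\hat\lambda^{(k_j)})$ converges. Its limit has zero gap, so it is an optimal pair by Proposition 1.

Take this limit as the pair $(x^\star,\lambda^\star)$ defining $V_k$. Lemma 1 gives $\lambda_i^{(k)}-\hat\lambda^{(k)}\to0$, so $V_{k_j}\to0$. By (13) again,

$$
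\sup_{k\ge k_j}V_k\le V_{k_j}+C\sum_{\ell>k_j}\varepsilon_\ell^2\longrightarrow0\qquad(j\to\infty).
$$

Thus $x^{(k)}\to x^\star$ and $\lambda_i^{(k)}\to\lambda^\star$ for every $i$. Since $A_k\to\infty$, the weighted averages $\hat x^{(k)}$ have the same limit as $x^{(k)}$. ∎

### D. Comparison with the Original Proof

Three parts of the analysis in [1] are no longer needed.

1. **Stability of the primal perturbation point** [1, Lemmas 3 and 9]. We never compare $\alpha$ with the minimizer of $m$. It suffices that the two minimized functions are uniformly close.
2. **The two fixed-point arguments** [1, Lemmas 5 and 8]. Our Lemma 3 controls a continuous measure of optimality directly, so no limit is taken inside a projection or a proximal map.
3. **The analysis of running averages** [1, Lemma 7]. By Proposition 1, the margin $\delta$ already forces every point with zero gap to be feasible and optimal.

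The proof also covers the largest admissible value of $\rho_1$ with no extra work. At that value, the coefficient of the squared primal displacement in [1, Lemmas 5 and 8] is zero, so the argument there, as written, needs a strict inequality on $\rho_1$. The bounds (10) do not.

## V. Conclusions

We have derived the convergence of the distributed PDP algorithm, for smooth and non-smooth constraints, from the single inequality (13). The network contributes only a summable error to this inequality. The type of perturbation and the bound on $\rho_1$ enter only through the model $m$ and the bounds (10).

## Appendix: Proof of Lemma 1

Let $v$ stand for any of $y,z,\lambda$. We first check that

$$
v_i^{(k)}=\sum_jW_{ij}(k)\,v_j^{(k-1)}+O(a_k). \tag{A.1}
$$

The bracket in (7) is bounded, so $x_i^{(k)}-x_i^{(k-1)}=O(a_k)$. As $f_i$ and $g_i$ are Lipschitz, (9) gives (A.1) for $y$ and $z$. For $k\ge2$ we have $\tilde\lambda_i^{(k)}\in\mathcal D$, so (8) gives (A.1) for $\lambda$. The single index $k=1$ is absorbed into the constant.

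Let $s_k=s_k(v)=\max_{i,j}\|v_i^{(k)}-v_j^{(k)}\|$. This is the diameter of the convex hull $H_k$ of $v_1^{(k)},\dots,v_N^{(k)}$. We claim that $\sum_ks_k^2<\infty$.

Put $B=NQ$ and $\theta=\eta^B$, and fix $k\ge0$. Let $S_\ell$ be the support of the first column of $W(k+\ell)\cdots W(k+1)$, with $S_0=\{1\}$. These sets never shrink, because the diagonals are positive. If $S_\ell\ne\mathcal V$, strong connectivity provides an edge $(i,j)$ with $i\notin S_\ell$ and $j\in S_\ell$ within the next $Q$ steps, and then $i\in S_{\ell+Q}$. Hence $S_B=\mathcal V$, and every entry in the first column of the stochastic matrix $W(k+B)\cdots W(k+1)$ is at least $\theta$.

Applying (A.1) $B$ times therefore gives

$$
v_i^{(k+B)}=\theta\,v_1^{(k)}+(1-\theta)\,w_i+O(b_k),\qquad w_i\in H_k,
$$

where $b_k=a_{k+1}+\dots+a_{k+B}$. Thus $s_{k+B}\le(1-\theta)s_k+Cb_k$ for some constant $C$. By convexity of the square, $s_{k+B}^2\le(1-\theta)s_k^2+C^2b_k^2/\theta$. Summing over $k=0,\dots,n$ and using $\sum_kb_k^2\le B^2\sum_ka_k^2$, we obtain

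$$
\theta\sum_{k=0}^ns_k^2\le\sum_{k=0}^{B-1}s_k^2+\frac{C^2B^2}{\theta}\sum_{k=1}^\infty a_k^2 .
$$

This proves the claim, so the sequence

$$
\varepsilon_k=a_k+s_{k-1}(y)+s_{k-1}(z)+s_{k-1}(\lambda)
$$

is square summable.

The points $v_i^{(k-1)}$, $\tilde v_i^{(k)}$ and $\frac1N\sum_jv_j^{(k-1)}$ all lie in $H_{k-1}$, so they are within $\varepsilon_k$ of one another. For the multipliers, this gives the first two bounds of the lemma. Next, the columns of $W(k)$ sum to one, so (9) and the initialization give, by induction,

$$
\sum_jy_j^{(k)}=\sum_jf_j(x_j^{(k)}),\qquad\sum_jz_j^{(k)}=g(x^{(k)}).
$$

Hence, with $x=x^{(k-1)}$,

$$
N\tilde y_i^{(k)}=\sum_jf_j(x_j)+O(\varepsilon_k),\qquad N\tilde z_i^{(k)}=g(x)+O(\varepsilon_k).
$$

The last two bounds follow because $\nabla f_i$ is bounded and both $\nabla\mathcal F$ and $\mathcal P_{\mathcal D}$ are Lipschitz. ∎

## References

[1] T.-H. Chang, A. Nedić, and A. Scaglione, "Distributed constrained optimization by consensus-based primal-dual perturbation method," *IEEE Trans. Automatic Control*, vol. 59, no. 6, pp. 1524–1538, 2014. Statement numbers refer to the November 2013 revision of arXiv:1304.5590.

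[2] M. Kallio and A. Ruszczyński, "Perturbation methods for saddle point computation," IIASA Working Paper WP-94-038, 1994.

[3] A. Ruszczyński, "A partial regularization method for saddle point seeking," IIASA Working Paper WP-94-020, 1994.

[4] A. von Heusinger and C. Kanzow, "Optimization reformulations of the generalized Nash equilibrium problem using Nikaido-Isoda-type functions," *Comput. Optim. Appl.*, vol. 43, pp. 353–377, 2009.

[5] Y. Nesterov, "Gradient methods for minimizing composite functions," *Math. Program.*, vol. 140, pp. 125–161, 2013.

[6] J. Mairal, "Optimization with first-order surrogate functions," in *Proc. ICML*, 2013; arXiv:1305.3120, Lemma 2.1 and Proposition 2.2.

[7] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Automatic Control*, vol. 54, no. 1, pp. 48–61, 2009.

[8] S. S. Ram, A. Nedić, and V. V. Veeravalli, "A new class of distributed optimization algorithms: Application to regression of distributed data," *Optim. Methods Softw.*, vol. 27, no. 1, pp. 71–88, 2012.

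[9] A. Nedić and A. Ozdaglar, "Approximate primal solutions and rate analysis for dual subgradient methods," *SIAM J. Optim.*, vol. 19, no. 4, pp. 1757–1780, 2009.

[10] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier, 2001, pp. 115–152.

[11] D. Mateos-Núñez and J. Cortés, "Distributed saddle-point subgradient algorithms with Laplacian averaging," arXiv:1510.05169.

[12] G. Belgioioso, A. Nedić, and S. Grammatico, "Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks," arXiv:1907.00191.

[13] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.
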